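\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Der}{Der}

\begin{document}

\begin{abstract}
Transformation-based methods let a plant obtain its exact optimal input from a cloud while hiding its data up to an isomorphism. We ask what else an exact protocol can hide. We work over the real numbers, with a piecewise algebraic plant, any number of rounds, and a piecewise analytic cloud and key generator. We prove that, locally around a dense set of points, every such protocol can be replaced by one that uses the cloud in only two ways. It either discloses deterministic functions of the secret, or has the exponential or logarithm of a commutative algebraic group evaluated under a random translation. The replacement has uncertainty sets at least as large, and makes their points statistically indistinguishable. Its size (rounds, lengths and algebraic degrees) is bounded in terms of the original size alone, so independence of the horizon is preserved. When keys are plain random numbers, disclosure alone suffices. As applications, we find the least leakage of horizon-independent protocols for a linear-quadratic tracking problem, classify the scalar polynomial plants with horizon-independent private predictors, and show that continuous-time predictive control of a generic scalar nonlinear polynomial plant leaves no privacy of positive dimension.
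\end{abstract}

\title[A local normal form for exact private control]{Invariants and commutative symmetries: a local normal form for exact private control over the cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

\subsection{Motivation}
A plant that delegates model predictive control (MPC) to a cloud wants the optimal input, wants its own work to stay small as the horizon grows, and wants to reveal little. Sultangazin and Tabuada \cite{ST} reconcile these goals by sending an isomorphic copy of the control problem. The cloud learns the isomorphism class, and privacy is measured by the dimension of the set of problems that it cannot tell apart.

This leaves open how much privacy is possible. A plant could use nonlinear encodings, add noise that later cancels, interact several times, or consume keys prepared offline at great expense. Each of these might hide something that isomorphisms cannot. This paper gives a local description of what all of them can achieve together.

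\subsection{Related work}
The method of \cite{ST} has been extended to nonlinear MPC \cite{ZLWL} and to immersions in higher dimensions \cite{HWM}. There are attacks on transformed linear programs \cite{LP} and on random affine transformations in control \cite{SBS,BSS}. The closest work on the limits of the method is \cite{HSSM}. It shows that, under mild side knowledge, several higher-dimensional, time-varying and polynomial variants still leak system parameters. These results concern specified families of transformations.

In cryptography, our problem is called instance hiding. Abadi, Feigenbaum and Kilian \cite{AFK} obtained complexity-theoretic obstructions for discrete functions. Blinding the argument of a homomorphism is standard \cite{AFK,BLR}, and such reductions for real functions are now sought by computer \cite{Erata}. Our main theorem is a converse to that construction which allows arbitrary partial leakage. Its classical ancestor is Weierstrass's description of functions with an algebraic addition theorem; see \cite{Vil}.

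Several ideas in the proof come from elsewhere. We use K\"ahler differentials as Ax did \cite{Ax}. That a three-way dependence should produce a commutative group is familiar from model theory \cite{Hru}. Uniform bounds are obtained by an ultraproduct-type construction, as in \cite{DS}.

\subsection{Contributions}
For exact protocols in the model of Section \ref{sec:problem}:
\begin{enumerate}
\item we show that every protocol, whatever it leaks, is locally matched by a \emph{normal} protocol, which only discloses invariants and masks by commutative groups (Theorem \ref{th:main});
\item we bound the size of the normal protocol uniformly over all control laws, so the theorem also constrains algebraic laws of growing horizon;
\item we show that privacy measured by dimension can thereby be turned, locally, into statistical indistinguishability (Proposition \ref{th:private});
\item we determine the attainable privacy in three control problems (Section \ref{sec:apps}).
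\end{enumerate}
The results are local and assume exact real arithmetic. Size does not count the pieces of a piecewise map, so the cost of locating an active set is not addressed. Neither are approximate protocols or computational security.

\section{Problem Definition}
\label{sec:problem}

\subsection{Control laws and protocols}
We collect the private data (the state and, possibly, parameters of the dynamics, cost and constraints) in a \emph{secret} $x$ ranging over an open set $X\subset\R^n$. The plant needs the input $f(x)$, where $f$ is a public real-analytic map. For constrained linear MPC, $X$ can be a region with a fixed nondegenerate active set.

A map is \emph{piecewise analytic} if its domain is a countable union of Borel sets, on each of which it agrees with a real-analytic map defined on an open superset. These analytic maps are its \emph{pieces}. It is \emph{piecewise algebraic of degree at most $\sigma$} if, moreover, each component $Q$ of each piece satisfies $P(w,Q(w))=0$ for a nonzero polynomial $P$ of degree at most $\sigma$. Comparisons, rounding and extraction of roots are thus allowed.

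\begin{definition}
A \emph{protocol} with $R$ rounds draws a real seed vector $s$, which has a density and is independent of $x$, and computes
\begin{equation}
\label{eq:protocol}
\begin{aligned}
\theta&=\Theta(s),\\
y_j&=Q_j(x,\theta,z_1,\dots,z_{j-1}),\qquad z_j=\Phi_j(y_1,\dots,y_j),\qquad 1\le j\le R,\\
u&=Q_{R+1}(x,\theta,z_1,\dots,z_R).
\end{aligned}
\end{equation}
The key generator $\Theta$ and the cloud's maps $\Phi_j$ are piecewise analytic. The plant's maps $Q_j$ are piecewise algebraic. The protocol has \emph{size at most $\sigma$} if $R$, the lengths of all these vectors, and the degrees of the $Q_j$ are at most $\sigma$. It is \emph{exact} for $f$ if, for almost every $x$, we have $u=f(x)$ almost surely. Its keys are \emph{plain} if $\theta=s$.
\end{definition}

The work of $\Theta$ and $\Phi_j$ is not counted. A handshake, and any coins used by the cloud, can be included in $y_1$. With state measurements and constant references, one step of the algorithm in \cite{ST} has plain keys and a size independent of the horizon.

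\subsection{Attack model and privacy objectives}
The cloud follows the protocol, knows all its maps, and has unlimited computing power. It sees the transcript $\tau=(y_1,\dots,y_R)$.

Choose one piece of each map in \eqref{eq:protocol}. Their composition is analytic on an open set of pairs $(s,x)$. A \emph{branch} is a connected component $O$ of this set in which these pieces are used with positive probability, for a set of secrets of positive measure. There are countably many branches. For an exact protocol, $u=f(x)$ throughout each branch by analyticity.

\begin{definition}
A point $(s,x)$ of a branch is \emph{regular} if $d\tau$ and $d(\tau,x)$ have their maximal ranks there. The \emph{uncertainty set} at this point is the germ of the set of secrets that yield the same transcript with a nearby seed. It is a manifold of dimension $\operatorname{rank}d(\tau,x)-\operatorname{rank}d\tau$. The \emph{privacy dimension} $p$ of the protocol is the largest such dimension.
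\end{definition}

This is the measure of \cite{ST}, extended to general protocols. Irregular points form a null set, and the regular ones are covered by countably many constant-rank charts. Hence the transcript almost surely confines almost every secret to a countable union of manifolds of dimension at most $p$. If $p=0$, only countably many candidates remain.

\begin{problem}
\label{prob}
Which uncertainty sets can exact protocols of bounded size achieve, and which mechanisms are needed to achieve them?
\end{problem}

\section{Invariants, commutative symmetries and differentials}
\label{sec:tools}

In this section we define normal programs and prove three algebraic lemmas used in Section \ref{sec:solve}. A \emph{group} will always be a connected commutative algebraic group $G$, written additively, with Lie algebra $\mathfrak g$. Over $\C$, the map $\exp_G:\mathfrak g\to G$ is a surjective homomorphism with discrete kernel. Examples are the ordinary exponential and the parametrization of an elliptic curve. Points of $G$ are represented in finitely many affine charts.

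\begin{definition}
A \emph{normal program} for $f$ on a ball $U\subset X$ maintains a list of complex-valued real-analytic functions on $U$. The list starts as $x$ and contains $f$ after finitely many moves of the following kinds.
\begin{itemize}
\item[(A)] Append a holomorphic algebraic function of the list.
\item[(D)] Disclose a sublist $e$ and append $\Psi(e)$, where $\Psi$ is real-analytic.
\item[(M)] Given a group $G$ and maps $w:U\to\mathfrak g$ and $g=\exp_G w$, one of which has its coordinates in the list, append the coordinates of the other.
\end{itemize}
The tuple $c$ of all disclosed functions is the \emph{invariant} of the program.
\end{definition}

Where its orbits have constant dimension, the method of \cite{ST} corresponds to one move (D). The plant moves its problem to a fixed local cross-section of the orbits, discloses the result, and transforms the cloud's solution back.

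Now let $\bC\subset\M$ be algebraically closed fields of characteristic zero. A \emph{subfield} will mean an algebraically closed field between them. Let $\Omega=\Omega_{\M/\bC}$ be the space of K\"ahler differentials, with exterior derivative $\delta$. Its dual is the space of derivations $\Der(\M/\bC)$. A form $\omega$ is closed if $\delta\omega=0$. The Lie derivative is $\Lie_D=i_D\delta+\delta i_D$, so that $\Lie_D(a\,\delta b)=(Da)\delta b+a\,\delta(Db)$.

For a subfield $A$, let $\Omega_A$ be the $\M$-span of $\delta A$. A form is \emph{defined over $A$} if it can be written $\sum a_i\delta b_i$ with all $a_i,b_i\in A$, and similarly for two-forms. We use the following standard facts.
\begin{itemize}
\item[(F1)] Elements are algebraically independent over $A$ if and only if their differentials are linearly independent modulo $\Omega_A$. In particular, $\delta e\in\Omega_A$ if and only if $e\in A$, and $A$ is the field of constants of $\Der(\M/A)$.
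\item[(F2)] A subspace of $\M^k$ has a unique reduced echelon basis. Its entries lie in $A$ if the subspace is spanned, or cut out, by vectors over $A$. They are killed by every derivation that preserves the subspace.
\item[(F3)] Let $\mathcal D$ be a set of derivations whose common constants are $A$. A subspace of $\Omega_A$ preserved by all $\Lie_D$, $D\in\mathcal D$, is spanned by forms defined over $A$. A form in $\Omega_A$ killed by them is defined over $A$. In particular, closed forms in $\Omega_A$ are defined over $A$.
\end{itemize}
To obtain (F3), apply (F2) to finitely many coordinates at a time in the basis of $\Omega_A$ given by a transcendence basis of $A$.

\begin{lemma}
\label{th:descent}
If a subspace $I\subset\Omega$ is spanned by forms defined over $A$, and also by forms defined over $B$, then $I\subset\Omega_{A\cap B}$.
\end{lemma}
\begin{proof}
Let $\mathcal D=\Der(\M/A)\cup\Der(\M/B)$. A word $D_1\cdots D_l$ in $\mathcal D$ defines an embedding
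\[
\phi(a)=\sum_{k_1,\dots,k_l\ge0}\frac{t_1^{k_1}\cdots t_l^{k_l}}{k_1!\cdots k_l!}\,D_1^{k_1}\cdots D_l^{k_l}a
\]
of $\M$ in the fraction field $\M'$ of $\M[[t_1,\dots,t_l]]$. It fixes $A\cap B$. On forms defined over the constants of $D_l$, it agrees with the embedding of the word without $D_l$. Such forms span $I$. By induction, $\phi(I)$ and $I$ have the same span in $\Omega_{\M'/\bC}$. Hence $\phi(I)$ vanishes in $\Omega_{\M'/\M}$.

Take $\nu\in I$ and write $\nu\equiv\sum b_i\delta a_i$ modulo $\Omega_{A\cap B}$, with the $a_i$ algebraically independent over $A\cap B$. Choose a word for which the prime ideal $\mathfrak p=\{P\in\M[Z]:P(\phi(a))=0\}$ is minimal. Appending letters can only shrink $\mathfrak p$, as one sees by setting the new variables to zero. It therefore leaves $\mathfrak p$ unchanged.

Thus each $\sum p_\mu Z^\mu\in\mathfrak p$ satisfies $\sum p_\mu W(a^\mu)=0$ for every word $W$. For a fixed finite set of monomials, the vectors $(p_\mu)$ with this property form a subspace preserved by $\mathcal D$. By (F2) it is spanned by vectors over $A\cap B$, and the empty word shows that these vanish. So the $\phi(a_i)$ are algebraically independent over $\M$. Since $\sum\phi(b_i)\delta\phi(a_i)=0$ in $\Omega_{\M'/\M}$, all $b_i$ vanish.
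\end{proof}

\begin{lemma}
\label{th:special}
Let $k\subset A\cap B$ be subfields with $\Omega_A\cap\Omega_B=\Omega_k$. Suppose that
\[
\rho=\sum m_i\omega_i+\mu\in\Omega_A,
\]
where $m_i\in k$, the $\omega_i$ are closed, and $\mu$ is defined over $B$. Then there are closed forms $\omega_i'$ defined over $A$ such that $\rho\equiv\sum m_i\omega_i'$ modulo $\Omega_k$.
\end{lemma}
\begin{proof}
Write $\rho\equiv\sum r_l\delta a_l$ modulo $\Omega_k$, with $a_l\in A$ algebraically independent over $k$. In the differentials of $\M$ over $k$ we have $\sum\delta r_l\wedge\delta a_l=\delta\mu$. Contracting with $D\in\Der(\M/A)$ gives $\sum(Dr_l)\delta a_l\in\Omega_A\cap\Omega_B=\Omega_k$. Hence $r_l\in A$.

Let $b$ be the finite tuple from $B$ used to write $\mu$. Choose a finitely generated $A$-algebra $\mathcal R\subset\M$, containing $b$, over which all the forms can be written and over which the two expressions for $\rho$ and the identities $\delta\omega_i=0$ hold. By (F1), $A$ and $B$ are algebraically independent over the algebraically closed field $k$, hence linearly disjoint. So $A\otimes_k k[b]\to\mathcal R$ is injective, and the image of $\operatorname{Spec}\mathcal R$ contains a dense open set. The $k$-points of $\operatorname{Spec}k[b]$ remain dense after extension to $A$. There is therefore an $A$-algebra homomorphism $\mathcal R\to A$ sending $b$ into $k$. It fixes $m_i$ and $\sum r_l\delta a_l$, and sends $\mu$ into $\Omega_k$. Let $\omega_i'$ be the image of $\omega_i$.
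\end{proof}

For a group $G$ over $\bC$, a point $g\in G(\M)$ and an invariant form $\eta\in\mathfrak g^*$, the form $g^*\eta\in\Omega$ is closed, and $(a+b)^*\eta=a^*\eta+b^*\eta$. The first part of the next lemma is the classical generalized Albanese construction \cite{Serre,FW}.

\begin{lemma}
\label{th:group}
A closed form $\omega$ defined over $A$ equals $g^*\eta$ for some group $G$ over $\bC$, some $g\in G(A)$ and some $\eta\in\mathfrak g^*$. If $\omega=\alpha+\beta$, with $\alpha,\beta$ closed and defined over $B,B'$, we can also arrange that $g=a+b$ with $a\in G(B)$ and $b\in G(B')$.
\end{lemma}
\begin{proof}
By the Lefschetz principle, we may treat $\omega$ as a closed regular form on a smooth affine complex variety $Z$. The Albanese map from $Z$ to a semiabelian variety induces an isomorphism on $H^1(\cdot,\C)$. Since $Z$ is affine, it lifts to the universal vector extension, whose invariant forms represent all of $H^1$ \cite[\S10.1]{Del}. By the algebraic de Rham theorem \cite{Gro}, $\omega$ is the pullback of an invariant form plus an exact form. An additional factor $\mathbb G_a$ accounts for the exact form.

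For the second claim, write $\omega=g_0^*\eta_0$, $\alpha=g_1^*\eta_1$ and $\beta=g_2^*\eta_2$. The form $\eta_0-\eta_1-\eta_2$ vanishes on the Zariski closure $Z$ over $\bC$ of $(g_0,g_1,g_2)$ in $G_0\times G_1\times G_2$. The connected subgroup $\Gamma$ generated by $Z-Z$ is the image of a power of $Z$ under an alternating sum. The form therefore vanishes on $\Gamma$ and descends to a form $\eta$ on the quotient $G$. In $G$, the images of $g_0$, $g_1$ and $g_2$ sum to a $\bC$-point. Let $g$ be the image of $g_0$.
\end{proof}

\section{Solving the exact privacy problem}
\label{sec:solve}

\subsection{Enforcing privacy with normal programs}
A normal program is executed as follows, with complex numbers sent as pairs of reals. We call the result a \emph{normal protocol}.

\begin{algorithm}[H]
\caption{Normal protocol}
\label{alg}
\begin{algorithmic}[1]
\STATE Offline: for each move (M), draw $t$ independently and uniformly from a large ball in $\mathfrak g$, and store $t$ and $\exp_G t$ in the key.
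\STATE Move (A): the plant computes the new entry itself.
\STATE Move (D): the plant sends $e$ and receives $\Psi(e)$.
\STATE Move (M), from $w$ to $g$: the plant sends $w+t$, receives $\exp_G(w+t)$, and subtracts $\exp_G t$.
\STATE Move (M), from $g$ to $w$: the plant sends $g+\exp_G t$, receives a logarithm, subtracts $t$, and corrects by an element of $\ker\exp_G$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{th:private}
On a sufficiently small ball $U$, Algorithm \ref{alg} is exact. For every $\varepsilon>0$, the masks can be chosen so that any $x,x'\in U$ with $c(x)=c(x')$ produce transcripts at total variation distance at most $\varepsilon$. The size is bounded in terms of the length of the list and the degrees of the algebraic functions and group laws. It does not depend on $\varepsilon$ or on the maps $\Psi$.
\end{proposition}
\begin{proof}
Shrink $U$ until each $w$ varies by less than half the minimal distance in $\ker\exp_G$. In line 5, the plant selects the representative nearest to the value of $w$ at the center of $U$. Each piece of this operation is a translation. Exactness and the size bound follow.

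The transcript is a function of $c(x)$ and the independent vectors $w(x)+t$. A bounded shift changes the uniform distribution on a ball of radius $r$ by $O(1/r)$ in total variation. Sum over the moves.
\end{proof}

If $c$ has constant rank, the uncertainty sets are the germs of its level sets. Since the bound holds for every pair of secrets in a level set, it is unaffected by side knowledge about $x$.

\subsection{Optimality of normal protocols}

\subsubsection{Preliminaries: a field of germs}
\label{sec:germs}
To obtain uniform bounds, we study a sequence of protocols at once. Let $O_1,O_2,\dots$ be nonempty open sets of regular points in branches of exact protocols of size at most $\sigma$. The laws may differ.

Shrink $O_i$ so that the involutive distribution generated by $\ker ds$ and $\ker d\tau$ has constant rank, and choose a local leaf $\mathcal P_i$. It has the form $S_i\times U_i$, and we now write $s$ for coordinates on $S_i$. The leaf contains the local fibers of $\tau$ through its points, so the uncertainty sets are unchanged. On the leaf, a function that is locally a function of $s$ and also of $\tau$ is locally constant. Passing to a subsequence, we assume that $R$ and all lengths are independent of $i$.

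Let $\mathfrak F$ be a maximal filter of nonempty open subsets of $\bigsqcup_i\mathcal P_i$ that contains every tail $\bigsqcup_{i\ge i_0}\mathcal P_i$. Let $\M$ be the ring of germs along $\mathfrak F$ of complex-valued real-analytic functions, and let $\bC$ consist of the locally constant germs. By maximality, if the union of two open sets is dense in a member of $\mathfrak F$, one of them belongs to $\mathfrak F$. So $\M$ is a field.

A construction that is possible on some ball inside every ball can be performed on disjoint balls with dense union. Consequently $\M$ and $\bC$ are algebraically closed, the Poincar\'e lemma holds in $\M$ (also with parameters), and integrable linear systems have fundamental solutions in $\M$. Conversely, finitely many equations and inequations in $\M$ hold together on balls in infinitely many $\mathcal P_i$. On each such ball, the elements of $\bC$ involved are complex numbers.

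Let $\mathcal T$ be the $\M$-span of the partial derivatives in $s$ and $x$. Write $\bar\omega$ for the restriction of $\omega\in\Omega$ to $\mathcal T$, so that $\overline{\delta e}=de$ is the ordinary differential. Put
\[
\Nn=\{\omega:\bar\omega=0\},\qquad \Nn_A=\Nn\cap\Omega_A.
\]
For $v\in\mathcal T$, the operator $\Lie_v$ preserves $\Nn$. On $\Nn$ it equals $i_v\delta$, so it is $\M$-linear in $v$. A subspace of $\Nn$ is \emph{stable} if these operators preserve it. A form in $\Nn$ is \emph{horizontal} if they kill it. Finite-dimensional stable subspaces have horizontal bases, because $[\Lie_v,\Lie_{v'}]=\Lie_{[v,v']}$.

For a finite tuple $t$, let $K(t)=\{e\in\M:de\in\spn dt\}$ be the subfield of functions of $t$. An intersection of two such fields is again of this form: take a maximal tuple in it with independent differentials.

\begin{lemma}
\label{th:common}
Let $K=K(t)$, with $dt$ independent, and $K'=K(t')$. Then $\Omega_K=\Nn_K\oplus\spn\delta t$, the space $\Nn_K$ is stable, and $\Nn_K\cap\Nn_{K'}=\Nn_{K\cap K'}$.
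\end{lemma}
\begin{proof}
Complete $t$ to a coordinate system. Then $K$ is the field of constants of the partial derivatives in the added coordinates. All the partial derivatives preserve $K$ and together span $\mathcal T$, so $\Nn_K$ is stable. For $e\in K$ we have $\delta e-\sum(\partial e/\partial t_i)\delta t_i\in\Nn_K$, which gives the direct sum. Finally, $\Nn_K\cap\Nn_{K'}$ is stable, so (F3) and Lemma \ref{th:descent} apply to it.
\end{proof}

Set $K_s=K(s)$, $K_x=K(x)$, $K_0=\bC$ and $K_j=K(y_1,\dots,y_j)$. We abbreviate $\Omega_{K_s}$ to $\Omega_s$, and similarly for the other spaces. Let $L_j$ be the subfield generated by $K_s$, $K_j$ and $x$, and put
\[
C_j=K_x\cap K_j,\qquad F_j=K_x\cap L_j,\qquad V_j=\Nn_x\cap(\Nn_s+\Nn_j).
\]
Thus $C_j$ consists of the functions of the secret known to the cloud after $j$ rounds, and $F_j$ contains those available to the plant. We have $K_s\cap K_x=\bC$ and, by the choice of leaves, $K_s\cap K_j=\bC$. Since $\Omega_s\cap\Omega_x\subset\Nn$, Lemma \ref{th:common} gives
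\begin{equation}
\label{eq:inter}
\Omega_s\cap\Omega_x=0,\qquad \Nn_s\cap\Nn_j=0,\qquad \Nn_x\cap\Nn_j=\Nn_{C_j}.
\end{equation}

Each output $y=Q(w)$ of the plant is algebraic over $\bC(w)$. Indeed, the degree bound provides a nonzero $P\in\bC[W,Y]$ with $P(W,Q(W))=0$. Choose a multi-index $\iota$ of least order such that $\partial_W^\iota P(w,Y)\ne0$ in $\M[Y]$. Differentiating the identity gives $\partial_W^\iota P(w,y)=0$, since all other terms vanish by minimality. As $\theta$ lies in $K_s$ and $z_j$ in $K_j$, it follows that $y_j$ lies in $L_{j-1}$ and $f$ in $F_R$.

Choose coordinates $t_j$ for $K_j$ among the entries of $y_1,\dots,y_j$. They lie in $L_{j-1}$. Induction on $j$ gives the first identity below, and the others follow from it and \eqref{eq:inter}:
\begin{align}
\Omega_{L_j}&=\Nn_s\oplus\Nn_j\oplus\spn(\delta s,\delta x),\label{eq:L}\\
\Omega_j\cap\Omega_{L_{j-1}}&=\Nn_{j-1}\oplus\spn\delta t_j,\label{eq:cloud}\\
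\Omega_x\cap\Omega_{L_j}&=V_j\oplus\spn\delta x.\label{eq:plant}
\end{align}
In particular, the space \eqref{eq:cloud} is spanned by forms defined over $K_j$.

Let $\pi:V_j\to\Nn_s$ be the projection along $\Nn_j$. It commutes with $\Lie_v$ for $v\in\mathcal T$, and its kernel is $\Nn_{C_j}$. Call $\omega\in V_j$ \emph{split} if $\pi\omega$ and $\omega-\pi\omega$ are both closed. The next lemma is where commutativity appears.

\begin{lemma}
\label{th:split}
For $0\le j\le R$ and $C=C_j$, the following hold.
\begin{enumerate}
\item[(a)] Every form in $V_j$ lies in a stable subspace $W\subset V_j$ with $\dim\pi(W)<\infty$.
\item[(b)] Suppose $\omega\in V_j$ is defined over $K_x$, $\alpha=\pi\omega$ is horizontal, and $\beta=\omega-\alpha$ is defined over $K_j$. Then $\delta\alpha=0$, and $\delta\omega$ is defined over $C$.
\item[(c)] $V_j$ is spanned by $\Nn_C$ and split forms.
\item[(d)] $\Omega_x\cap\Omega_{L_j}=\Omega_{F_j}$.
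\end{enumerate}
\end{lemma}
\begin{proof}
(a) The stable space $V_j$ is spanned by forms defined over $K_x$. For such a form $\omega$, its iterated Lie derivatives in the $x$-directions are killed by those in the $s$-directions, so they span a stable space $W$. The form $\pi\omega$ involves finitely many $\delta a$ with $a\in K_s$. Their span is preserved by Lie derivatives in the $x$-directions, so it contains $\pi(W)$.

(b) By (F3), $\alpha$ is defined over $K_s$. Also $i_v\delta\alpha=0$ for $v\in\mathcal T$, so $\delta\alpha\in\bigwedge^2\Nn_s$. For $D\in\Der(\M/K_j)$,
\[
i_D\delta\alpha=i_D\delta\omega\in\Omega_s\cap\Omega_x=0.
\]
Since $\Nn_s\cap\Omega_j=0$, such derivations induce every linear functional on $\Nn_s$. Hence $\delta\alpha=0$. Now $\delta\omega=\delta\beta$ is defined over both $K_x$ and $K_j$. Lemma \ref{th:descent}, applied to the span of its contractions, places it in $\bigwedge^2\Omega_C$. Its coefficients with respect to a transcendence basis of $C$ lie in $K_x\cap K_j=C$.

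(c) By (a), $\pi(V_j)$ is spanned by horizontal forms. Let $\alpha=\pi\omega$ be one of them, so that $\Lie_v\omega\in\Nn_C$ for $v\in\mathcal T$. Choose a basis $\nu_l$ of $\Nn_C$ defined over $C$. As $C$ is closed under conjugation, it is the field of constants of some real coordinate derivations $v_i$. Write $\Lie_{v_i}\omega=\sum_l e_{il}\nu_l$. The $v_i$ commute and kill the $\nu_l$, so the Poincar\'e lemma gives $e_{il}=v_im_l$. Replace $\omega$ by $\omega-\sum m_l\nu_l$. Now $\Lie_v\omega=0$ for every $v\in\mathcal T$ killing $C$. By (F3), the hypotheses of (b) hold.

Write $\omega$, and the identity expressing $\delta\omega$ over $C$, over a finitely generated $C$-algebra. A $C$-algebra homomorphism from it to $C$ takes $\omega$ to a form $\mu$ defined over $C$ with $\delta\mu=\delta\omega$. Then $d\bar\mu=d\bar\omega=0$, so $\bar\mu=de$ for some $e$, necessarily in $C$. The form $\omega-\mu+\delta e$ is closed and differs from $\omega$ by an element of $\Nn_C$. It is a split lift of $\alpha$.

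(d) A split form is closed and lies in $\Omega_x\cap\Omega_{L_j}$. By (F3) and Lemma \ref{th:descent}, it lies in $\Omega_{F_j}$. Since $F_j$ contains $C$ and $x$, the claim follows from (c) and \eqref{eq:plant}.
\end{proof}

\subsubsection{Main result}
We can now give the local answer to Problem \ref{prob}.

\begin{theorem}
\label{th:main}
For every $\sigma$ there is $\sigma'$ with the following property. Let $O$ be a branch of an exact protocol of size at most $\sigma$ for any analytic law $f$. For a dense set of regular points $(s,x)\in O$, there are a ball $U$ around $x$ and a normal protocol for $f$ on $U$ such that:
\begin{enumerate}
\item its size is at most $\sigma'$;
\item its invariant $c$ has constant rank and is constant on the uncertainty set of the original protocol at $(s,x)$.
\end{enumerate}
If the original keys are plain, the normal protocol can be chosen without moves \textup{(M)}, and so deterministic.
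\end{theorem}
\begin{proof}
Suppose that no $\sigma'$ works. For each $i$, choose an open set $O_i$ of regular points, in a branch of some protocol, at none of which the conclusion holds with $\sigma'=i$. Apply Section \ref{sec:germs} to this sequence.

Let $\E$ be the smallest subfield containing $x$ with the following two properties.
\begin{itemize}
\item[(D$'$)] If $c$ is a finite tuple from $\E\cap C_R$, then $K(c)\subset\E$.
\item[(M$'$)] Let $G$ be a group over $\bC$, and let $g\in G(\M)$ and $w\in\mathfrak g\otimes\M$ satisfy $d(\eta(w))=\overline{g^*\eta}$ for all $\eta\in\mathfrak g^*$. If one of $g,w$ has coordinates in $\E$, so does the other.
\end{itemize}
The field $K_x$ has both properties, so $\E\subset K_x$. By Lemma \ref{th:group}, if $\omega$ is closed and defined over $\E$, then $\bar\omega$ has a primitive in $\E$.

We prove by induction that $F_j\subset\E$. For $j=0$ we have $V_0=0$, so $F_0$ is algebraic over $\bC(x)$. Assume $F=F_{j-1}\subset\E$, and put $C=C_j$ and $k=F\cap C$. Choose split forms $\omega_i$ giving a basis of $V_j$ modulo $\Nn_C$. They are independent modulo $\Omega_C$.

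\smallskip
\emph{Step 1: linear relations are known to the cloud.}
Call a form $\zeta$ \emph{shared} if it is defined over $K_x$ and congruent modulo $\Omega_s$ to a form $\zeta'$ defined over $K_j$. Split forms and forms defined over $C$ are shared. For finitely many shared forms, Lemma \ref{th:split}(d) gives
\[
\sum m_l\zeta_l\in\Omega_F
\iff\sum m_l\zeta_l\in\Omega_{L_{j-1}}
\iff\sum m_l\zeta_l'\in\Omega_j\cap\Omega_{L_{j-1}}.
\]
The first condition is a linear system over $K_x$. By \eqref{eq:cloud}, the last is a linear system over $K_j$. By (F2), the solution space has a basis with entries in $C$.

\smallskip
\emph{Step 2: their leading coefficients are known to both parties.}
Let $\mathcal S=\Omega_F\cap(\Omega_C+V_j)$. By Step 1, it is spanned by forms
\begin{equation}
\label{eq:rho}
\rho=\sum m_i\omega_i+\mu,\qquad m_i\in C,\quad \mu\text{ defined over }C,
\end{equation}
and $\Omega_F\cap\Omega_C$ is spanned by those with all $m_i=0$. For $D\in\Der(\M/F)$ we have $\rho(D)=0$, so
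\begin{equation}
\label{eq:lie}
\Lie_D\rho=i_D\delta\rho=\sum(Dm_i)\omega_i-\sum\omega_i(D)\,\delta m_i+i_D\delta\mu\in\mathcal S.
\end{equation}
Taking all $m_i=0$, we see that $\Lie_D$ preserves $\Omega_F\cap\Omega_C$. By (F3) and Lemma \ref{th:descent},
\begin{equation}
\label{eq:indep}
\Omega_F\cap\Omega_C=\Omega_k.
\end{equation}
The space of coefficient vectors $(m_i)$ of elements of $\mathcal S$ is spanned by vectors over $C$. By \eqref{eq:lie}, it is preserved by $\Der(\M/F)$. By (F2), it is spanned by vectors over $k$, and each of these lifts to a form \eqref{eq:rho}. Hence $\mathcal S$ is spanned by $\Omega_k$ and forms \eqref{eq:rho} with $m_i\in k$.

\smallskip
\emph{Step 3: $C\subset\E$.}
Take such a form $\rho$. By \eqref{eq:indep} and Lemma \ref{th:special}, $\rho\equiv\sum m_i\omega_i'$ modulo $\Omega_k$, with $\omega_i'$ closed and defined over $F$. Choose $e_i\in\E$ with $de_i=\bar\omega_i'$, and put $e=\sum m_ie_i\in\E$. Then
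\[
de\equiv\bar\rho=\bar\mu\pmod{\spn dk}.
\]
So $de\in\spn dC$, which means $e\in C$. As $k\subset\E\cap C$, we obtain $\bar\rho\in\spn d(\E\cap C)$. The same then holds for every element of $\mathcal S$.

Now let $c\in C$. By \eqref{eq:plant}, $\delta c-\sum(\partial c/\partial x_l)\delta x_l\in V_j$. Therefore $\sum(\partial c/\partial x_l)\delta x_l$ belongs to $\mathcal S$, and $dc\in\spn d(\E\cap C)$. Property (D$'$) gives $c\in\E$.

\smallskip
\emph{Step 4: $F_j\subset\E$.}
Let $\omega$ be split. By Lemma \ref{th:group}, $\omega=g^*\eta_0$ with $g=a+b$, where $g\in G(K_x)$, $a\in G(K_s)$ and $b\in G(K_j)$. For every $\eta\in\mathfrak g^*$, the form $g^*\eta$ is shared. By \eqref{eq:plant}, it lies in $V_j+\Omega_F$. Step 1 provides $m_i\in C$ with
\[
g^*\eta-\sum m_i\omega_i\in\Omega_F+\Omega_C\subset\Omega_\E.
\]
Apply Lemma \ref{th:special} with $A=\E$ and with both $k$ and $B$ there equal to $C$. The displayed form is congruent modulo $\Omega_C$ to $\omega_*'-\sum m_i\omega_i'$, where the primed forms are closed and defined over $\E$. Let $e_*,e_i\in\E$ be primitives of their restrictions to $\mathcal T$.

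If $w_\eta$ is a primitive of $\overline{g^*\eta}$, then $w_\eta-e_*+\sum m_ie_i$ has differential in $\spn dC$, so it belongs to $C\subset\E$. Thus $w_\eta\in\E$ for every $\eta$. By (M$'$), $g\in G(\E)$, and so $\omega\in\Omega_\E$. Lemma \ref{th:split}(c) now gives $V_j\subset\Omega_\E$. By \eqref{eq:plant} and (F1), $F_j\subset\E$. This completes the induction.

\smallskip
\emph{Step 5: returning to protocols.}
The components of $f$ lie in $F_R\subset\E$. They are therefore reached from $x$ by finitely many algebraic extensions and uses of (D$'$) and (M$'$). These involve finitely many polynomials and groups over $\bC$. On small balls in infinitely many $\mathcal P_i$, they specialize to complex polynomials and groups with the same degree bounds.

On such a ball, an algebraic extension is a move (A), because minimal polynomials have simple roots. A use of (M$'$) is a move (M), up to a constant translation. After shrinking so that ranks are constant, a use of (D$'$) is a move (D). All entries depend only on $x$. The disclosed ones belong to $C_R$, so they are constant on the local fibers of $\tau$. By Proposition \ref{th:private}, the sizes of these normal protocols are bounded independently of $i$. This contradicts the choice of $O_i$.

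For plain keys, repeat the argument without passing to leaves, and let $K_s$ be the algebraic closure of $\bC(s)$. It still contains $\theta$, and now $\Nn_s=0$. Equations \eqref{eq:inter}--\eqref{eq:plant} hold with $V_j=\Nn_{C_j}$, and Lemma \ref{th:split}(d) is immediate. There are no forms $\omega_i$, and $\mathcal S=\Omega_k$. Property (M$'$) is never used.
\end{proof}

The original protocol may leak information that depends on its key, such as a random subspace through $x$. By Theorem \ref{th:main}, such leakage can always be removed locally, leaving one fixed function $c(x)$. Precomputation contributes only the moves (M).

\section{Privacy limits for three control problems}
\label{sec:apps}

The lower bounds in this section rest on the following test, stated in the setting of Section \ref{sec:germs}. It restricts how the plant's result can depend on a quantity $h$ that the cloud does not learn.

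\begin{lemma}
\label{th:test}
Let $h\in F_R\setminus C_R$ and $E=F_R\cap K(h)$. For $e\in E$, write $e'=de/dh$ and $[e]=\delta e-e'\delta h$. Then $e'\in E$, and $e$ satisfies a nonzero polynomial equation in $e,e',\dots,e^{(l)}$ over $\bC$ for some $l$. Moreover, $\Nn_E$ is spanned by closed horizontal forms.
\end{lemma}
\begin{proof}
The space $\Omega_{F_R}=V_R\oplus\spn\delta x$ is preserved by Lie derivatives in the $x$-directions. So $F_R$ is closed under partial derivatives, and $e'\in E$. The forms $[e]$ span $\Nn_E\subset V_R$, and $\Lie_v[e]=(vh)[e']$ for $v\in\mathcal T$.

Since $h\notin C_R$, we have $K(h)\cap C_R=\bC$, and so $\Nn_{K(h)}\cap\Omega_{C_R}=0$ by Lemma \ref{th:common}. Thus $\pi$ is injective on $\Nn_E$. By Lemma \ref{th:split}(a), the forms $[e],[e'],\dots$ span a finite-dimensional stable space. By (F1), this gives the differential equation. It also shows that horizontal forms span $\Nn_E$. If $\omega$ is one of them, Lemma \ref{th:split}(b) gives $\delta\omega\in\bigwedge^2\Omega_{C_R}$. But $\omega$ is defined over $K(h)$ and horizontal, so $\delta\omega\in\bigwedge^2\Nn_{K(h)}$. Hence $\delta\omega=0$.
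\end{proof}

An equation over $\bC$ yields complex autonomous equations of bounded order and degree for infinitely many members of the sequence. The existence of such an equation survives affine changes of the independent variable. It also survives locally uniform limits of holomorphic functions: normalize the coefficients and pass to a convergent subsequence.

\subsection{Linear-quadratic tracking}
Consider a single-input plant $\xi_{k+1}=A\xi_k+Bu_k$ of order $\ell$, with scalar output $H\xi_k$ and secret $x=(A,B,H,\xi_0)$. Let $(r_k)$ be a bounded public reference. With preview $N$, the cost is
\[
\sum_{k\ge0}\big((H\xi_k-r_k\mathbf 1_{k\le N})^2+u_k^2\big).
\]
Let $\Pi$ be the stabilizing Riccati solution and $\kappa$ the optimal gain. If the closed-loop poles $\lambda_i$ are distinct, dynamic programming gives the first input as
\[
f_N=-\kappa\xi_0+\frac{H\rho_N(A-B\kappa)B}{1+B^T\Pi B}=-\kappa\xi_0+\sum_{i=1}^{\ell}v_i\rho_N(\lambda_i),\qquad \rho_N(\lambda)=\sum_{k=1}^Nr_k\lambda^{k-1}.
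\]
Here $\kappa$, $v_i$ and $\lambda_i$ are algebraic functions of $x$ that do not depend on $N$. Let $X$ be an open set on which the poles are real and distinct and the $d\lambda_i,dv_i$ are independent. This holds near $H=0$ when $(A,B)$ is controllable and $A$ is stable with distinct real eigenvalues, because $\Pi=O(|H|^2)$.

\begin{proposition}
Suppose that $\rho_\infty=\sum r_k\lambda^{k-1}$ satisfies no algebraic differential equation. For each $\sigma$ and all sufficiently large $N$, the closed-loop poles are constant on the uncertainty sets of every exact protocol for $f_N$ of size at most $\sigma$. A protocol of size independent of $N$ discloses only these poles. The best privacy dimension attainable for all $N$ with bounded size is thus $\dim X-\ell$.
\end{proposition}
\begin{proof}
For the upper bound on leakage, the plant sends the $\lambda_i$ and receives the $\rho_N(\lambda_i)$. For the lower bound, suppose that some $\lambda_i$ varies on uncertainty sets for infinitely many $N$. Apply Section \ref{sec:germs} to open sets on which $d\lambda_i\notin\spn d\tau$. Then $h=\lambda_i$ lies in $F_R\setminus C_R$. Differentiate $f+\kappa\xi_0$ along a vector field with algebraic coefficients that moves $v_i$ and fixes the other $v_l$ and all the poles. This shows that the germ of $\rho_N(\lambda_i)$ lies in $E$. By Lemma \ref{th:test} and passage to the limit on the unit disc, $\rho_\infty$ satisfies an algebraic differential equation, a contradiction.
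\end{proof}

The hypothesis holds, for example, when $r$ is the indicator of the powers of two \cite{Moore}. If $r$ is periodic, then $\rho_N$ is a rational function of bounded degree in $\lambda$ and $\lambda^N$. Near a generic point, moves (M) then hide the poles as well.

\subsection{Prediction over a long delay}
Let $\varphi$ be a real polynomial of degree $d\ge2$, and let $\varphi^N$ be its $N$th iterate. For the plant $\xi_{k+1}=\varphi(\xi_k)+u_{k-N+1}$, with $\xi_0=x$ and no pending inputs, the deadbeat input is $u_0=-\varphi^N(x)$. Let $T_d$ be the Chebyshev polynomial with $T_d(w+w^{-1})=w^d+w^{-d}$.

\begin{proposition}
The laws $-\varphi^N$ admit exact protocols of bounded size and privacy dimension one, on some intervals and for infinitely many $N$, if and only if $\varphi$ is affinely conjugate over $\C$ to $\xi^d$ or $\pm T_d$.
\end{proposition}
\begin{proof}
In the listed cases, $\varphi^N(x)$ is obtained by algebraic moves of bounded degree and one power $w^{d^N}=\exp(d^N\log w)$. Two moves (M) suffice, and nothing is disclosed.

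Conversely, Lemma \ref{th:test} with $h=x$ gives equations of bounded order and degree for infinitely many $\varphi^N$. The remaining argument is classical; compare \cite{BR}. Choose a repelling periodic point $a$, with period $l$ and multiplier $\lambda$. Along a subsequence, $N=kl+i$ with $i$ fixed. Then $\varphi^N(a+t/\lambda^k)$ converges to $\varphi^i(\Lambda(t))$, where $\Lambda$ is the Poincar\'e function of $\varphi^l$ at $a$. So $\Lambda$ satisfies an algebraic differential equation.

Ritt's theorem says that a polynomial with such a Poincar\'e function at a repelling fixed point is conjugate to a monomial or, up to sign, to a Chebyshev polynomial \cite{Ritt,BB,DF}. The Julia set of $\varphi$ is therefore a circle or a segment, and $\varphi$ has the stated form \cite{Bea}.
\end{proof}

For the logistic map $\mu\xi(1-\xi)$ with $\mu\ne0$, this leaves exactly $\mu\in\{-2,2,4\}$.

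\subsection{Nonlinear predictive control}
Consider the problem
\[
\min\int_0^T(\xi^2+u^2)\,dt,\qquad \dot\xi=\varphi(\xi)+u,\qquad \xi(0)=x,
\]
where $T>0$ and $\varphi$ is a public real polynomial of degree $d\ge2$ with $\varphi(0)=0$. Put $q=\varphi^2+\xi^2$. By the maximum principle, $\ddot\xi=q'(\xi)/2$ and $u(T)=0$. With $b=\xi(T)$ and $h=b^2$, the pair $(\xi,y)=(\xi,\dot\xi)$ therefore moves on the curve
\begin{equation}
\label{eq:curve}
y^2=q(\xi)-h
\end{equation}
from $(x,y_0)$ to $(b,\varphi(b))$. For small $x$, comparison with $u=0$ shows that optimal trajectories are small. With $a=\varphi'(0)$ and $\gamma=\sqrt{1+a^2}$, the derivative of $b\mapsto x$ at $0$ is $\cosh\gamma T-(a/\gamma)\sinh\gamma T\ne0$. So the MPC law $f(x)=y_0-\varphi(x)$ is analytic on an interval $X$ around $0$.

\begin{proposition}
If $q'$ has only simple complex roots, then every exact protocol for $f$ on a subinterval of $X$, of any size, has privacy dimension zero.
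\end{proposition}

The hypothesis holds for $\varphi=\xi^d$, and hence for generic $\varphi$ of each degree.

\begin{proof}
Suppose otherwise, and apply Section \ref{sec:germs} to a constant sequence. Then $C_R=\bC$ and $h=q(x)-y_0^2\in F_R$. Lemma \ref{th:test} applies, with $x,y_0,b\in E$.

The form $d\xi/y$ is holomorphic on the compact curve \eqref{eq:curve}. As $h\to\infty$ along a ray, rescaling $\xi$ by $h^{1/(2d)}$ and $y$ by $h^{1/2}$ makes these curves converge to a smooth one. The form acquires the factor $h^{1/(2d)-1/2}$. Hence its periods tend to zero, as does its integral along a continuously deformed path with endpoints algebraic in $h$. The integral along the optimal trajectory is the constant $T$. So $x$ is not algebraic in $h$. In particular, $[x]\neq0$ and $y_0\ne0$ in $\M$.

Let $\vartheta_k=\partial_h^k(1/y)$, the derivative being taken at fixed $\xi$. Let $I_k=\int\vartheta_k\,d\xi$ along the trajectory, deformed to avoid $y=0$. Then $I_0=T$ and $I_k'=I_{k+1}+\vartheta_k(b)b'-\vartheta_k(x)x'$, so $I_k\in E$. Put $\nu_k=[I_k]+\vartheta_k(x)[x]$, and choose $v\in\mathcal T$ with $vh=1$. Since $[b]=0$, the formula for $I_k'$ gives $\Lie_v\nu_k=\nu_{k+1}$.

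Take a Picard--Fuchs relation $\sum p_k(h)\vartheta_k=\partial_\xi J$ of least order, with $J$ rational in $\xi,y,h$. The solutions of $\sum p_k\varpi^{(k)}=0$ are the linear combinations of periods of $d\xi/y$. Integrating the relation and applying $[\cdot]$ gives $\sum p_k\nu_k=0$. Expand $\nu_0=[x]/y_0\ne0$ in a basis of closed horizontal forms $\omega_i$ of $\Nn_E$. These forms are defined over $E$. So the coefficients lie in $E$ and solve the Picard--Fuchs equation.

Write that equation as $Y'=\mathcal A(h)Y$, and let the columns of $Y$ be a $\bC$-basis of its solutions in $E$. They are independent over $\M$. Since $\Lie_v[Y]=\mathcal A[Y]$, the same expansion gives
\[
\delta Y=\mathcal AY\,\delta h+Y\Xi,\qquad \Xi=\sum M_i\omega_i,
\]
with constant matrices $M_i$. Applying $\delta$ gives $\Xi\wedge\Xi=0$, so the $M_i$ commute. A common eigenvector yields a nonzero solution $\varpi$ with $[\varpi'/\varpi]=0$. On a ball, we obtain a nonzero combination of periods whose logarithmic derivative is algebraic in $h$.

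The singular curves \eqref{eq:curve} have only nodes. By the Picard--Lefschetz formula \cite{AGV}, the monodromy around each critical value is unipotent, and periods grow at most logarithmically there. Some power of this monodromy takes any given branch of $\varpi$ to a multiple of itself. By unipotence, the monodromy fixes that branch. Hence $\varpi$ is single-valued and extends to an entire function. It tends to zero at infinity, so it vanishes, a contradiction.
\end{proof}

\section{Conclusion}
For exact protocols with a piecewise algebraic plant and a piecewise analytic cloud and key generator, two mechanisms locally account for all attainable privacy. One is the disclosure of invariants, which underlies the isomorphism method. The other is masking by commutative groups, which is needed only when keys are precomputed. Our proof gives no explicit bound on $\sigma'$ and no algorithm for finding the best invariant of a given law. These questions remain open, as does a global version that accounts for the number of pieces.

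\end{document}
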